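# Rényi Entropy Rates and the Cost of RSA Key Recovery from Hidden Markov Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Many side-channel attacks on RSA end with a tree search that rebuilds the key bit by bit. Existing analyses of this search assume that wrong candidates behave like random strings. We remove the assumption for random $n$-bit primes whose leakage follows an irreducible aperiodic hidden Markov model. All results hold with high probability, as opposed to in expectation.

If the leakage carries more than one bit of Shannon information per pair of key bits, then the modulus can be factored in polynomial time. Below this rate the search needs exponential width.

For noiseless leakage we also find the growth exponent of the search tree. The tree is linear when the Rényi rate of order 2 exceeds 1. Between this threshold and the Shannon threshold it has $n^{1/(\alpha-1)+o(1)}$ nodes, where $\alpha$ is the order at which the Rényi rate equals 1.

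Finally, any fraction above $1/5$ of random bits of $(p,q,d,d_p,d_q)$ allows factoring in time polynomial in $n$ and the public exponent $e$, provided $e\le 2^{n/4}$ is a large enough prime. For each fixed $e$, the search needs a fraction strictly greater than $1/5$.

## 1 Introduction

### 1.1 Entropy Rates and Key Recovery

The Rényi entropy rate of order $\alpha$ of a process $Z$ is
$$H_\alpha(Z)=\lim_{t\to\infty}\frac{1}{(1-\alpha)t}\log\sum_{z}\Pr[(Z_0,\dots,Z_{t-1})=z]^\alpha ,$$
and $H_1$ denotes the Shannon rate. Breitner and Skorski [3] computed $H_\alpha$ for hidden Markov models (HMMs) and integer $\alpha\ge2$. Their motivation was to explain the success of a side-channel attack on RSA [2].

That attack uses the *search-and-prune* method of Heninger and Shacham [8]. Let $N=pq$ with $n$-bit primes $p,q$. The solutions $(x,y)$ of
$$xy\equiv N \pmod{2^i},\qquad i=1,2,\dots$$
form a binary tree with $2^{i-1}$ nodes on level $i$. The attacker expands it level by level and deletes the nodes that contradict the leakage. It is enough to reach level $m=\lceil n/2\rceil$, because $N$ can be factored in polynomial time from $p\bmod 2^m$ [4].

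According to the criterion used in [2, 3], the pruned tree is linear when the leakage of each of the two secrets has $H_2>1/2$. This rests on the unproved assumption that the digits of a wrong node look random. It also leaves open what happens when $H_2\le 1/2$. We address both points.

### 1.2 Summary of Results and Related Works

Heninger and Shacham [8] analysed the search for randomly erased bits, assuming a conjecture about wrong nodes. Henecka, May and Meurer [7] treated bit errors, and Kunihiro, Shinohara and Izu [11] treated errors and erasures together. Paterson, Polychroniadou and Sibborn [14] viewed the candidates as a code, identified channel capacity as the limit, and introduced the maximum-likelihood search that we use. Bernstein, Breitner, Genkin, Groot Bruinderink, Heninger, Lange, van Vredendaal and Yarom [2] related the size of the tree to the self-information and collision entropy of leakage with memory.

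All these success guarantees use randomness assumptions, and we know of no earlier unconditional one. Table 1 gives a comparison.

| Work | Leakage | Guarantee | Unproved assumption |
|---|---|---|---|
| [8] | erasures | fraction 0.57 of $(p,q)$, or 0.27 of five components | yes |
| [7] | bit errors | error rate 0.084 on $(p,q)$ | yes |
| [14] | memoryless | up to capacity | yes |
| [2, 3] | deterministic HMM | linear tree above the collision threshold | yes |
| Theorem 1 | HMM | polynomial time above the Shannon threshold | no |
| Theorem 2 | noiseless HMM | growth exponent of the tree at every rate | no |
| Theorem 3 | erasures | any fraction above 0.2 of five components, for large prime $e$ | no |

*Table 1: Analyses of bit-by-bit key recovery.*

Exponents like the one in Theorem 2 are classical for sequential decoding of random codes [1, 6, 10]. We borrow Gallager's fractional moments [6] and the noise-burst argument of Jacobs and Berlekamp [10]. Our task is to obtain the same behaviour from one fixed code, namely integer multiplication.

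### 1.3 Results and Techniques

Throughout, $p$ and $q$ are independent uniform $n$-bit primes, $n$ is large, $m=\lceil n/2\rceil$, and logarithms are to base 2. We identify a pair of residues modulo $2^t$ with its word $v$ of $t$ digit pairs, least significant first.

A *leakage model* is a stationary HMM with outputs $(V_i,Z_i)$. Its hidden chain is finite, irreducible and aperiodic. The $V_i\in\{0,1\}^2$ are independent and uniform, and the $Z_i$ lie in a finite alphabet $\mathcal Z$. We write $\mu$ for its law.

The key *leaks through* $\mu$ if the attacker receives $z\in\mathcal Z^m$ with
$$\Pr[z\mid p,q]\le C_0\,\mu(z\mid v),\tag{1}$$
where $v=(p,q)\bmod 2^m$ and $C_0$ is a constant. This covers finite-state channels that read the key in either direction from any initial state, provided their state chain is irreducible and aperiodic on uniform input (see Section 2).

The *information rate* of the model is
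$$I_1=\lim_{t\to\infty}\tfrac1t I(V^t;Z^t)\in[0,2],$$
where $V^t$ and $Z^t$ denote the first $t$ outputs.

#### 1.3.1 The Shannon rate decides feasibility

*Beam search of width $B$* expands the retained nodes of each level and keeps the $B$ children $v$ with the largest value of $\mu(v,z_0\dots z_{i-1})$, where $i$ is their level. Ties are broken by a fixed order.

**Theorem 1 (Threshold for noisy leakage).** *Let the key leak through a leakage model.*

*(a) If $I_1>1$, then beam search of width $B$ retains $(p,q)\bmod 2^m$ with probability at least $1-Cn^2B^{-c}$, for constants $c,C>0$. In particular, for a model with rational parameters, $N$ can be factored in polynomial time with probability at least $1-1/n$.*

*(b) If $I_1<1$ and $\varepsilon>0$, then any list of at most $2^{(1-I_1-\varepsilon)m}$ candidates computed from $z$ and $N\bmod 2^m$ contains $(p,q)\bmod 2^m$ with probability $2^{-\Omega(n)}$.*

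Part (b) is the usual capacity converse, as in [14]. It limits this kind of search and says nothing about other factoring methods.

#### 1.3.2 The Rényi rates decide the cost

Call $v$ *consistent* with $z$ if $\mu(v,z)>0$, and let $L(z)$ be the number of such $v$. The model is *noiseless* if there is a constant $K$ such that $\mu(v,z)\le K\mu(v',z)$ whenever $v'$ is consistent with $z$. Erasure channels are an example.

For a noiseless model and $\rho>0$, put
$$\lambda(\rho)=\lim_{t\to\infty}\frac1t\log \mathbb E_\mu\, L(Z^t)^\rho,\qquad I_{1+\rho}=2-\frac{\lambda(\rho)}{\rho}.$$

The model is *deterministic* if the nonzero values of $\mu(z\mid v)$ are bounded away from zero. In that case $\mu(z)$ is within a constant factor of $4^{-t}L(z)$. A deterministic model is therefore noiseless and has $I_\alpha=H_\alpha(Z)$ for all $\alpha\ge1$.

Let $T$ be the number of nodes on levels $1,\dots,m$ that are consistent with the corresponding prefix of the leakage. This is the size of the search-and-prune tree.

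**Theorem 2 (Size of the search tree).** *Let the key leak through a noiseless leakage model.*

*(a) If $I_2>1$, then $\Pr[T>un]\le Cu^{-c}$ for all $u\ge1$, for constants $c,C>0$.*

*(b) If $I_2\le1<I_1$, then exactly one $\alpha\in(1,2]$ satisfies $I_\alpha=1$, and*
$$\frac{\log T}{\log n}\to\frac1{\alpha-1}\quad\text{in probability.}$$

*(c) If $I_1\le 1$, then $\frac1m\log T\to 1-I_1$ in probability.*

Part (a) proves the collision-entropy criterion as a statement about typical keys. Part (b) shows that the non-integer orders, which the formulas of [3] do not reach, give the exponent of the attack.

#### 1.3.3 Keys stored with redundancy

Let the public exponent $e\le2^{n/4}$ be an odd prime, and condition on $p,q\not\equiv1\pmod e$. A stored key also contains $d,d_p,d_q$, where
$$ed=1+k(N+1-p-q),\qquad ed_p=1+k_p(p-1),\qquad ed_q=1+k_q(q-1).\tag{2}$$
Here $0<k,k_p,k_q<e$ and $k\equiv-k_pk_q\pmod e$. Given $(k_p,k_q)$, a node on level $i$ predicts the low $i$ digits of all five numbers. It is deleted if a prediction contradicts a known bit.

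**Theorem 3 (Five components).** *Suppose that each bit of $(p,q,d,d_p,d_q)$ is known independently with probability $\delta$. Let $T$ be the size of the pruned tree up to level $m$, for the correct $(k_p,k_q)$.*

*(a) For all $\delta>1/5$ and $\varepsilon>0$ there are $e_0$ and $C$ such that $\Pr[T\le(ne)^C]\ge1-\varepsilon$ for all large $n$ and all primes $e\in[e_0,2^{n/4}]$.*

*(b) For each fixed odd prime $e$ there are $\delta>1/5$ and $c>0$ such that $\Pr[T\ge2^{cn}]\to1$.*

In case (a), running the searches for all pairs $(k_p,k_q)$ in parallel factors $N$ in time polynomial in $n$ and $e$. The random-code heuristic places the threshold at $1/5$ for every $e$. The theorem shows that this is wrong for each fixed $e$ and right in the limit $e\to\infty$.

#### 1.3.4 Key lemma: multiplication is locally a random linear code

We first replace the primes by an *ideal key*. Let $\mathbb P$ be the law $\mu$ conditioned on $V_0=(1,1)$, and let $\mathbb E$ be its expectation. Let $x,y$ be the odd 2-adic integers with digit pairs $V_i$, and put $N=xy$.

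The *window* $(j,t)$ consists of positions $j,\dots,j+t-1$. A word $v'$ of length $t$ is a *rival* in this window if its first letter differs from $V_j$ and writing $v'$ into the window leaves $xy\bmod2^{j+t}$ unchanged.

**Lemma 1 (Few rivals).** *Let $1\le t\le j$ and $0<\rho\le1$. Assign to each $z\in\mathcal Z^t$ a set $\mathcal L(z)$ of words of length $t$. Let $Z'$ be the leakage in the window $(j,t)$, and let $D$ be the number of rivals in $\mathcal L(Z')$. Then*
$$\mathbb E\,D^\rho\le C\,2^{-\rho t}\;\mathbb E_\mu|\mathcal L(Z^t)|^\rho ,$$
*where $C$ depends only on the model.*

Inside such a window the equation $xy=N$ is linear, and its coefficients are the lowest $t$ digits of the key. These digits supply the randomness that earlier analyses had to assume. Linearising locally and averaging over the slope is also a familiar device in fractal geometry [9].

The lemma does not follow a wrong branch beyond twice the depth at which it was born, and such branches need not die. For example, if the leakage is invariant under complementing bits, then $(-p,-q)$ can survive to the end. We control old branches by a second idea. Given the attacker's view, the key is almost uniform among the surviving nodes, so a bound that usually holds for the key holds for most survivors (Lemma 5).

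### 1.4 Examples and Applications

#### 1.4.1 Random known bits

Suppose that each bit of $p$ and $q$ is known independently with probability $\delta$. Then $I_1=2\delta$ and $\lambda(\rho)=2\log(\delta+(1-\delta)2^\rho)$. The equation $\lambda(\rho)=\rho$ is quadratic in $2^{\rho/2}$, with roots $1$ and $\delta/(1-\delta)$. Theorem 2 gives, in probability,
$$T=\begin{cases}\Theta(n), & \delta>2-\sqrt2,\\[2pt] n^{\,1/(2\log\frac{\delta}{1-\delta})+o(1)}, & \frac12<\delta\le2-\sqrt2,\\[2pt] 2^{(1/2-\delta)n+o(n)}, & \delta\le\frac12.\end{cases}$$
At $\delta=0.57$ the exponent is about $1.23$.

#### 1.4.2 Bit errors

Suppose that each bit of $p$ and $q$ is flipped independently with rational probability $\beta$. Then $I_1=2-2h_2(\beta)$, where $h_2$ is the binary entropy. By Theorem 1, $N$ can be factored in polynomial time with high probability whenever $\beta\le0.11$.

#### 1.4.3 Sliding windows

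The attack in [2] observes $d_p$ and $d_q$. Fix an odd prime $e$ and guess $k_p,k_q$. If $2^\nu$ exactly divides $k_p$, then by (2) the low $\nu$ digits of $d_p$ are known. Its remaining digits form a number $X$ with $p=uX+u_0$, for known 2-adic integers $u,u_0$ with $u$ odd. The same holds for $q$. Theorems 1 and 2 are unaffected by this substitution (Remark 1).

The observed sequence of squarings and multiplications comes from a finite automaton with bounded look-ahead, which a run of zeros resets. This is a deterministic leakage model. The value $H_2=0.545$ per exponent reported in [3] gives $I_2=1.09$, so the tree for the correct guess is linear in the sense of Theorem 2(a).

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on fixed parameters such as $\rho,\delta,\varepsilon$, but not on $n$ or on positions. We write $h=2-I_1=\lim H(V^t\mid Z^t)/t$.

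A model with state set $\mathcal S$ is given by nonnegative matrices $M(v,z)$ whose sum is the transition matrix. The step from $S_i$ to $S_{i+1}$ emits $(V_i,Z_i)$. We extend $M$ multiplicatively to words and put $M(z)=\sum_vM(v,z)$. If $\pi$ is the stationary distribution, then $\mu(v,z)=\pi M(v,z)\mathbf 1$.

Every probability vector $a$ satisfies $a\le\pi/\pi_{\min}$, so
$$aM(v,z)\mathbf 1\le\mu(v,z)/\pi_{\min}.\tag{3}$$
Thus, given any past, the outputs in a window have law at most $C\mu$.

Inequality (3) gives (1) for a finite-state channel started in any state. The time reversal of a stationary HMM is again one, so the channel may read in either direction. Together with $L(zz')\le L(z)L(z')$, inequality (3) also shows that the limit $\lambda(\rho)$ exists.

We use three published results.

- **Coppersmith [4].** If $p,q$ have $n$ bits, then $N=pq$ can be factored in polynomial time given $p\bmod 2^{\lceil n/2\rceil}$.
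- **Brun–Titchmarsh [13].** An interval of positive reals of length $Y>w$ contains at most $2Y/(\varphi(w)\ln(Y/w))$ primes in any reduced residue class modulo $w$.
- **Concentration [5, §3.1].** For a finite irreducible Markov chain, the average of a function over $t$ steps is within $\varepsilon$ of its stationary mean, except with probability $C2^{-ct}$.

**Lemma 2 (Transfer to primes).** *Every event determined by $(p,q)\bmod2^m$ and $z$ satisfies $\Pr\le C\,\mathbb P$.*

*Proof.* There are at least $c2^n/n$ primes with $n$ bits. By Brun–Titchmarsh,
$$\Pr[p\equiv a\bmod w]\le C/\varphi(w)\qquad\text{for } w\le2^{3n/4+1}.\tag{4}$$
Take $w=2^m$ and apply (1). ∎

It therefore suffices to prove Theorems 1 and 2 under $\mathbb P$. The next two lemmas are standard.

**Lemma 3 (Typical words).** *For every $\varepsilon>0$,*
$$\mu\big(|\log\mu(V^t\mid Z^t)+ht|>\varepsilon t\big)\le C2^{-ct}.$$

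*Proof.* Let $Y$ be either $(V,Z)$ or $Z$. It suffices to show that $-\frac1t\log\mu(Y^t)$ concentrates exponentially at the entropy rate of $Y$. Cut $Y$ into blocks $Y_{(i)}$ of length $\tau$. Keeping only the true states at block boundaries gives a lower bound, and (3) gives an upper bound:
$$\pi_{S_0}\prod_{i=1}^lM(Y_{(i)})_{S_{(i-1)\tau},S_{i\tau}}\le\mu(Y^{l\tau})\le\prod_{i=1}^l\frac{\mu(Y_{(i)})}{\pi_{\min}}.$$
The triples $(S_{(i-1)\tau},Y_{(i)},S_{i\tau})$ form a finite irreducible Markov chain. The negative logarithms of both products are sums along this chain, with mean $H(Y^\tau)+O(1)$ per block. Take $\tau$ large and apply concentration. Other lengths follow because $\mu(Y^t)$ is monotone in $t$. ∎

**Lemma 4 (Vinogradov's bilinear bound).** *Let $w$ be a prime power, let $A,A'\subseteq\mathbb Z/w$ be nonempty, and let $\gamma,\gamma_0\in\mathbb Z/w$. Let $\mathcal I\subseteq\mathbb Z/w$ be an arithmetic progression with difference coprime to $w$. The fraction of $(x,y)\in A\times A'$ with $\gamma xy+\gamma_0\in \mathcal I$ differs from $|\mathcal I|/w$ by at most*
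$$C\log w\,\sqrt{\frac{w\gcd(\gamma,w)}{|A||A'|}},$$
*where $C$ is absolute.*

*Proof.* After scaling, $\mathcal I$ is an interval. The Fourier coefficient of its indicator at $0<|\xi|\le w/2$ has modulus at most $1/(2|\xi|)$. The matrix $(\exp(2\pi \mathrm i\,\xi\gamma xy/w))_{x,y}$ has operator norm $\sqrt{w\gcd(\xi\gamma,w)}$, as its Gram matrix shows. Finally, $\sum_\xi\gcd(\xi,w)^{1/2}/|\xi|\le C\log w$ for prime powers $w$. ∎

## 3 Main Results

### 3.1 Proof of Lemma 1

Suppose that the window holds $v$. Writing $v'$ into it changes $(x,y)$ to $(x+2^ja,\,y+2^jb)$, where $a,b$ depend only on $v,v'$. If the first letters differ, then $a$ and $b$ are not both even. Since $2j\ge j+t$, the product is unchanged modulo $2^{j+t}$ exactly when
$$ay+bx\equiv0\pmod{2^t}.\tag{5}$$
If, say, $a$ is odd, then (5) determines $y\bmod 2^t$ from $x\bmod 2^t$. So (5) holds for at most a fraction $2^{1-t}$ of the odd pairs modulo $2^t$.

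The residues $x,y\bmod2^t$ are uniform and odd, and they are determined before the window starts. By (3), their joint law with the outputs in the window is at most $C$ times the product of the uniform law and $\mu$. Applying Jensen's inequality to the average over the residues gives
$$\mathbb E\,D^\rho\le C\sum_{v,z}\mu(v,z)\big(2^{1-t}|\mathcal L(z)|\big)^\rho.\qquad∎$$

**Remark 1 (Affine substitutions).** Suppose that the leaking numbers are $X,Y$, where $x=uX+u_0$ and $y=u'Y+u_0'$ with $u,u'$ odd. This substitution is a bijection modulo every $2^i$. We condition $V_0$ on the value that makes $x,y$ odd, and (5) becomes $uay+u'bx\equiv0$. The proofs of Lemmas 1 and 2 and Theorems 1 and 2 are otherwise unchanged.

### 3.2 Proof of Theorem 1

Call $(Z^i,\,N\bmod2^i)$ the *view* at level $i$. Given the view, the key modulo $2^i$ is distributed over the solutions $v$ of the congruence in proportion to $\mu(v,Z^i)$.

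**Part (a).** Here $h<1$. Put $\varepsilon=(1-h)/2$ and $t=\lfloor\frac12\log B\rfloor$; we may assume $t\ge1$. Define
$$\mathcal L(z)=\{v:\mu(v\mid z)\ge2^{-(h+\varepsilon)t}\},\qquad\text{so that }|\mathcal L(z)|\le2^{(1-\varepsilon)t}.$$
Call a position $j\ge t$ *bad* if, in the window $(j,t)$, the set $\mathcal L(Z')$ misses the true word or contains a rival. By Lemma 3, (3) and Lemma 1, this has probability at most $C2^{-ct}$.

If $j$ is not bad, then $V_j$ can be recovered from the earlier digits, $Z'$ and $N\bmod 2^{j+t}$. It is the first letter of any word in $\mathcal L(Z')$ that gives the right product.

Now fix $i\le m$. Start from every node on level $t$, recover positions $t,\dots,i-t$ by this rule, and list all descendants on level $i$. If $i\le 2t$, list the whole level instead. The list has at most $4^t\le B$ entries and depends only on the view. It misses the key with probability at most $Cm2^{-ct}$.

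The $B$ most likely nodes of the whole level contain the key at least as often as this list does. Hence, with probability at least $1-Cm^22^{-ct}$, the key is among the first $B$ nodes of every level $i\le m$. On this event beam search never discards it. Applying Coppersmith's algorithm to each retained node on level $m$ then factors $N$.

**Part (b).** By Lemma 3, $\mu(V^m\mid Z^m)\le2^{-(h-\varepsilon/2)m}$ except with probability $C2^{-cm}$. For fixed $z$, the lists for all values of $N\bmod2^m$ contain at most $2^m2^{(h-1-\varepsilon)m}$ words in total. Those that obey the bound above have total conditional probability at most $2^{-\varepsilon m/2}$. Since $\mathbb P\le4\mu$, the claim follows. ∎

### 3.3 Proof of Theorem 2

We work in the infinite pruned tree of the ideal key and use three counts.

- $W_i$ is the number of nodes on level $i$.
- $Q_{j,i}$ is the number of those that agree with the key in positions below $j$.
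- $D_{j,i}$ is the number of those whose first difference from the key is at position $j$.

Thus
$$Q_{j,i}=1+\sum_{j\le j'<i}D_{j',i}.\tag{6}$$
The nodes counted by $D_{j,i}$ give distinct rivals in the window $(j,i-j)$, all consistent with the leakage in that window.

**Lemma 5 (The key represents the survivors).** *For $1\le j\le i$ and $u>0$,*
$$\mathbb P[W_i>2KuW_j]\le2\,\mathbb P[Q_{j,i}>u].$$

*Proof.* Condition on the view at level $i$, which determines the tree up to that level. The model is noiseless, so each node on level $i$ is the key with probability at most $K/W_i$.

Suppose that $W_i>2KuW_j$. The nodes on level $j$ with at most $u$ descendants on level $i$ have at most $uW_j<W_i/(2K)$ such descendants in total. The key is among these with probability less than $1/2$. So $Q_{j,i}>u$ with conditional probability at least $1/2$. ∎

#### Polynomial upper bounds

**Claim.** *If $0<\rho\le1$ and $\lambda(\rho)<\rho$, then $\mathbb P[T>um^{1/\rho}]\le Cu^{-c}$ for all $u\ge1$.*

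Apply Lemma 1 with $\mathcal L(z)$ the set of words consistent with $z$. Together with (6) and the subadditivity of $u\mapsto u^\rho$, it gives
$$\mathbb E\,D_{j,i}^\rho\le C2^{-c(i-j)}\quad\text{and}\quad\mathbb E\,Q_{j,i}^\rho\le C\qquad(j<i\le2j).\tag{7}$$

We first bound a single level. A node on level $i$ that first differs from the key at $j'<i/2$ has an ancestor counted by $D_{j',2j'}$. By (7), the numbers $D_{j',2j'}$ vanish for all $j'\ge j$, except with probability $C2^{-cj}$. When they vanish, $Q_{j,i}\le Q_{\lceil i/2\rceil,i}$. Hence, for all $j\le i$,
$$\mathbb P[Q_{j,i}>u]\le C2^{-cj}+Cu^{-\rho}.$$
Take $u=2^j$ in Lemma 5 and use $W_j\le2^j$. This gives $\mathbb P[W_i>2K4^j]\le C2^{-cj}$, which also holds trivially for $j>i$. So for some $\theta\in(0,\rho]$,
$$\sup_i\mathbb E\,W_i^\theta<\infty.\tag{8}$$

Next we sum over levels. Put $R_l=\sum_{2^l<i\le2^{l+1}}W_i/W_{2^l}$. By Lemma 5 and (7), each summand has bounded $\rho$-th moment, so $\mathbb E\,R_l^\rho\le C2^l$. Cauchy–Schwarz and (8) give
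$$\mathbb E\,(W_{2^l}R_l)^{\theta/2}\le\big(\mathbb E\,W_{2^l}^\theta\big)^{1/2}\big(\mathbb E\,R_l^\rho\big)^{\theta/(2\rho)}\le C2^{l\theta/(2\rho)}.$$
Since $T\le1+\sum_{2^l<m}W_{2^l}R_l$, we obtain $\mathbb E\,T^{\theta/2}\le Cm^{\theta/(2\rho)}$. Markov's inequality proves the Claim.

Part (a) is the case $\rho=1$.

For part (b), note that noiselessness gives $L(z)\le K/\mu(v\mid z)$ for every consistent $v$. So Lemma 3 gives
$$\mu\big(L(Z^t)>K2^{(h+\varepsilon)t}\big)\le C2^{-ct}.\tag{9}$$
Since $L\le4^t$, it follows that $\lambda(\rho)\le\max\{\rho(h+\varepsilon),\,2\rho-c\}$. As $h<1$, we have $\lambda(\rho)<\rho$ for all small $\rho>0$.

The function $\lambda$ is convex, and $\lambda(1)\ge1$. Therefore $\lambda(\rho)-\rho$ has exactly one positive zero $\rho^*$. This zero lies in $(0,1]$, and the function is negative before it and positive after it. We set $\alpha=1+\rho^*$. Letting $\rho$ increase to $\rho^*$ in the Claim gives the upper bound in (b).

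#### The lower bound in (b)

Fix $\rho>\rho^*$. We look for a stretch of the key about which unusually little leaks. Choose $r$ such that the $r$-th power of the transition matrix is positive.

For large $\tau$ we have $\mathbb E_\mu L(Z^\tau)^\rho\ge2^{(\rho+2c)\tau}$, with $c>0$ independent of $\tau$. Split the range $[1,4^\tau]$ of $L$ dyadically. This yields $R>0$ such that
$$\mathcal B=\{z\in\mathcal Z^\tau:L(z)\ge2^\tau R\}\quad\text{satisfies}\quad\mu(\mathcal B)\ge2^{c\tau}R^{-\rho}.$$
In particular, $R\to\infty$ as $\tau\to\infty$.

Each $z$ has a matrix entry $M(z)_{ss'}\ge\mu(z)/|\mathcal S|$. So one pair $s,s'$ has this property on a subset $\mathcal B'\subseteq\mathcal B$ with $\mu(\mathcal B')\ge\mu(\mathcal B)/|\mathcal S|^2$.

Call a segment of $\tau+r$ positions *dark* if the chain starts in $s$, leaks a word of $\mathcal B'$ during the first $\tau$ steps, is then in $s'$, and ends in $s$. Put
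$$G=\frac{R\,\pi_{\min}}{2^rK|\mathcal S|}.$$
From state $s$, a segment is dark with probability at least a constant times $\mu(\mathcal B)$, and the constant does not depend on $\tau$. Fix $\tau$ so large that this probability is at least $G^{-\rho}$ and $G\ge2$.

Given $s,s'$ and $z\in\mathcal B'$, each value $v$ of the first $\tau$ digit pairs has probability
$$\frac{M(v,z)_{ss'}}{M(z)_{ss'}}\le\frac{|\mathcal S|\,\mu(v\mid z)}{\pi_{\min}}\le\frac{K|\mathcal S|}{\pi_{\min}L(z)}\le\frac{2^{-(\tau+r)}}{G}.\tag{10}$$

Suppose that $l$ consecutive dark segments occupy positions $j,\dots,i-1$, where $j\ge1$. Condition on this event, on the whole past before $j$, on the leakage in the segments, and on the last $r$ digit pairs of each segment. By the Markov property and (10), each value of the remaining digits has probability at most $2^{-(i-j)}G^{-l}$. Every value of positive probability is consistent with $Z^i$.

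Group these values by the resulting product modulo $2^i$. The product is fixed modulo $2^j$, so there are at most $2^{i-j}$ groups. The groups with fewer than $G^l/2$ members therefore have total probability at most $1/2$. All members of the key's group are nodes on level $i$. Hence $W_i\ge G^l/2$ with conditional probability at least $1/2$.

Now take $l=\lfloor(1-\varepsilon)\log m/(\rho\log G)\rfloor$. Divide positions $1,\dots,m-1$ into $\Omega(m/\log m)$ stretches of length $r+l(\tau+r)$. The first $r$ steps of a stretch reach $s$ with probability at least $c$. So, whatever the past, each stretch ends in a level with $W_i\ge G^l/2$ with probability at least $cG^{-\rho l}\ge cm^{\varepsilon-1}$.

With probability tending to 1, some stretch does so, and then $T\ge cm^{(1-\varepsilon)/\rho}$. Letting $\varepsilon\downarrow0$ and $\rho\downarrow\rho^*$ proves (b).

#### Part (c)

Here $h\ge1$. The lower bound is trivial for $h=1$. For $h>1$, apply Theorem 1(b) to the list of nodes on level $m$, replaced by the empty list when it is too long.

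For the upper bound, fix $\varepsilon>0$, let $j<i\le\min(2j,m)$, and put $t=i-j$. We claim that
$$D_{j,i}\le2^{(h-1)t+2\varepsilon m}$$
except with probability $C2^{-cm}$. For $t\le\varepsilon m$ this follows from $D_{j,i}\le2^t$. Otherwise, apply Lemma 1 with $\rho=1$ to the set of consistent words, replaced by the empty set whenever $L(z)>K2^{(h+\varepsilon)t}$. Then use (9) and Markov's inequality.

By (6) and Lemma 5, with probability tending to 1,
$$W_i\le2^{(h-1)(i-j)+3\varepsilon m}\,W_j\qquad\text{for all such } j,i.$$
Apply this $l$ times with $j=\lceil i/2\rceil$, and finish with $W_j\le2^{j-1}$. We obtain $\log W_i\le(h-1+3l\varepsilon+2^{-l})m$ for every $i\le m$. Choose $l$ large and then $\varepsilon$ small. ∎

### 3.4 Proof of Theorem 3

The ideal key now consists of independent uniform $k_p,k_q\in\{1,\dots,e-1\}$ and uniform odd 2-adic integers $x,y$. We put $N=xy$ and define $k$ and the 2-adic integers $d,d_p,d_q$ as in (2), with $x,y$ in place of $p,q$.

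The residue $p\bmod e$ is determined by $k_p$. Also, $\Pr[p\not\equiv1\bmod e]$ is bounded below, by (4) for large $e$ and by the prime number theorem in progressions for bounded $e$. Hence (4) with $w=e2^m$ shows that passing from the ideal key to primes multiplies probabilities by at most an absolute constant.

The view at level $i$ consists of $k_p$, $k_q$, $N\bmod2^i$, and the positions and values of the known bits below $i$. Given the view, the ideal key is uniform on the $W_i$ nodes of that level.

Let $U_1,\dots,U_5$ be the contents of the window $(j,t)$ in $x,y,d_p,d_q,d$. The candidate $(x+2^ja,\,y+2^jb)$ predicts the contents $U_r+\ell_r(a,b)\bmod2^t$, where
$$(\ell_1,\dots,\ell_5)=\big(a,\ b,\ \kappa_3a,\ \kappa_4b,\ \kappa_5(a+b)\big),\qquad\kappa=(\kappa_3,\kappa_4,\kappa_5)=\tfrac1e(k_p,k_q,-k).$$

Write $\bar x,\bar y,\bar d_p\in[0,2^j)$ for residues modulo $2^j$. By (2),
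$$eU_3\equiv k_pU_1+\sigma\pmod{2^t},\qquad\sigma=\frac{1+k_p(\bar x-1)-e\bar d_p}{2^j}\in\mathbb Z\cap(-e,e).\tag{11}$$

#### Part (b)

Fix $\tau$ with $2^\tau\ge4e$ and cut the positions into blocks of length $\tau$. Call a block *full* if all its bits are known in both $x$ and $d_p$. By (11), these $2\tau$ bits take at most $2e2^\tau\le2^{2\tau-1}$ values.

With probability tending to 1, there are $(5\delta+o(1))m$ known bits and $(\delta^{2\tau}/\tau+o(1))m$ full blocks below position $m$. Given the known positions and $k_p,k_q$, the view at level $m$ then takes at most
$$2^{(1+5\delta-\delta^{2\tau}/\tau+o(1))m}$$
values. If $\delta>1/5$ is close enough to $1/5$, this is at most $2^{(2-2c)m}$ for some $c>0$.

The key is uniform on $4^{m-1}$ pairs, and $W_m$ is the number of pairs with the same view. Hence $\mathbb P[W_m<2^{cm}]\le4\cdot2^{-cm}+o(1)$.

#### Part (a)

In this part, constants do not depend on $e$. Knowing more bits only shrinks the tree, so we may take $\delta$ as close to $1/5$ as we wish. Fix $\eta>0$ with $2-5\delta<1-3\eta$.

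Let $\Omega=(\Omega_1,\dots,\Omega_5)$ be the sets of known positions in a window of length $t$. Let $\Lambda_t(\kappa,\Omega)$ be the maximum, over all integer shifts $c_1,\dots,c_5$, of
$$\#\{(a,b)\bmod2^t:\ \ell_r(a,b)+c_r\text{ has zero digits on }\Omega_r\text{ for every }r\}.$$
The values of the known digits can be absorbed into the shifts. So for any $U_1,\dots,U_5$, at most $\Lambda_t$ pairs $(a,b)$ are consistent with the known bits in the window. The following lemma is proved in Appendix A.

**Lemma 6 (Few consistent words).** *Let $\delta>1/5$ be close enough to $1/5$. As $\tau\to\infty$, the fraction of triples $\kappa\bmod2^\tau$ that satisfy $\mathbb E_\Omega\log\Lambda_\tau(\kappa,\Omega)\le(1-2\eta)\tau$ tends to 1.*

**Step 1: most multipliers are good.** Fix a large $\tau$ and call these triples *good*. Apply Lemma 4 with $w=e$ and $\gamma=-1$, taking for $A,A',\mathcal I$ three residue classes modulo $2^\tau$ inside $[1,e-1]$. It shows that $(k_p,k_q,k)\bmod2^\tau$ tends to the uniform law as $e\to\infty$. Multiplication by odd numbers preserves this law. By choosing $\tau$ and then $e_0$, we make $\kappa$ good with probability as close to 1 as required. From now on, fix $k_p,k_q$ with good $\kappa$.

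**Step 2: long windows.** Let $t$ be a multiple of $\tau$. Once the lower blocks of $a,b$ are chosen, the next block of $\ell_r(a,b)+c_r$ equals $\ell_r$ of the next blocks of $a,b$ plus a fixed shift, modulo $2^\tau$. So $\Lambda_t$ is at most the product of the values $\Lambda_\tau$ over the $t/\tau$ blocks. Their logarithms are independent and lie in $[0,2\tau]$. Hoeffding's inequality gives
$$\mathbb P[\Lambda_t>2^{(1-\eta)t}]\le2^{-ct}.\tag{12}$$

**Step 3: the low digits are still random.** The window of $d$ depends on $N$, and hence on the coefficients in (5). We show that this dependence costs only a constant factor. Let $t$ be large, let $j\ge j_0=8(t+\lceil\log e\rceil)$, and put $J=j+t$. Consider
$$O=(U_1,\ U_2,\ U_5,\ \bar x\bmod e,\ \bar y\bmod e).$$

Prescribing $x\bmod2^t$, $U_1$ and $\bar x\bmod e$ confines $x\bmod2^J$ to a set $A$ whose size is within a factor 2 of $2^{J-2t}/e$. Likewise $y$ is confined to a set $A'$. We have $d=e^{-1}+(k/e)(x-1)(y-1)$, and a value of $U_5$ corresponds to an interval of length $2^j$ modulo $2^J$.

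Apply Lemma 4 to $A-1$ and $A'-1$, noting that $\gcd(k,2^J)<e$. Given $(x,y)\in A\times A'$, each value of $U_5$ has probability at most
$$2^{-t}+CJe^{3/2}2^{2t-J/2}\le2^{1-t}.$$
So the joint law of $O$ and the odd residues $x,y\bmod2^t$ is at most 8 times the uniform law.

By (11), the residue $\bar x\bmod e$ determines $\sigma\bmod e$, which leaves at most two values of $\sigma$. Thus $O$ leaves at most four values of $(U_3,U_4)$. For fixed $\Omega$, all consistent pairs $(a,b)$ therefore lie in a set of size at most $4\Lambda_t$ determined by $O$.

Apply the count following (5) to each pair in this set with $a,b$ not both even, and use (12). The window contains a consistent rival with probability at most $2^{-ct}+C2^{-\eta t}$. For a suitable $t=O(\log n)$, this is at most $n^{-3}$.

**Step 4: the whole tree.** Fix $i\le m$. As in Section 3.2, start from every node on level $j_0$, recover the digits one at a time from consistent words, and try all completions of the last $t$ positions. If $i\le j_0+t$, list the whole level instead. The list has at most $2^{j_0+t}$ entries and depends only on the view. It misses the key with probability at most $n^{-2}$.

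The key is uniform on $W_i$ nodes given the view. If $W_i>2^{j_0+t+1}$, the list therefore misses it with conditional probability at least $1/2$. Hence $\mathbb P[W_i>2^{j_0+t+1}]\le2n^{-2}$. A union bound over $i$ gives $T\le m2^{j_0+t+1}\le(ne)^C$ with probability $1-O(1/n)$. ∎

## 4 Conclusion

For random primes and irreducible aperiodic hidden Markov leakage, bit-by-bit key recovery can be analysed without randomness assumptions. The Shannon rate separates polynomial from exponential search. For noiseless leakage, the Rényi rates give the growth exponent of the tree. The following questions remain open.

- Does $I_2>1$ imply that the *expected* tree size is linear, as the heuristic predicts? The tail bound in Theorem 2(a) is too weak to show this.
- What is the exact five-component threshold for $e=65537$? We have not made $e_0$ explicit.
- What is the smallest beam width that suffices for noisy leakage?

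## A Proof of Lemma 6

We bound the $\ell^1$ norm of the Fourier transform of a set with prescribed digits, as is customary for such sets (see [12]). We then average over $\kappa$.

### A.1 Fourier sums

For a set $\Gamma\subseteq[0,s)$ of known positions, define
$$F(\Gamma,s)=\sup_{\theta\in\mathbb R}\ \sum_{l<2^s}\ \prod_{i<s,\ i\notin\Gamma}\big|\cos\pi2^i(\theta+l2^{-s})\big|.$$

This quantity is submultiplicative when $[0,s)$ is split into a lower interval of length $s_1$ and an upper interval of length $s_2$. Indeed, write $l=l_2+2^{s_2}l_1$ with $l_1<2^{s_1}$ and $l_2<2^{s_2}$. The factors with $i\ge s_1$ do not depend on $l_1$, so we may sum over $l_1$ first.

A *run* of length $g$ consists of $g-1$ unknown positions followed by one known position. Let $F_g$ be its value of $F$. We show that
$$F_g\le b(g):=2+0.65(g-1).\tag{13}$$

Put $\nu=2^{g-1}$ and
$$S_\nu(\phi)=\sum_{l<\nu}\frac{|\sin\pi\phi|}{\nu\,|\sin(\pi(l+\phi)/\nu)|},$$
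which extends to a continuous function of period 1. We have $\prod_{i<g-1}|\cos\pi2^iu|=|\sin\pi\nu u|/(\nu|\sin\pi u|)$. Separating even and odd $l$ in the definition of $F$ gives
$$F_g=\sup_\phi\big(S_\nu(\phi)+S_\nu(\phi+\tfrac12)\big).$$
The first two values are $F_1=2$ and $F_2=\sup_u\sum_{l<4}|\cos(u+l\pi/4)|=1/\sin(\pi/8)<2.62$.

For $0<\phi<1$, put $u_l=\pi(l+\phi)/(2\nu)$. Then
$$S_{2\nu}(\phi)=\frac{\sin\pi\phi}{2\nu}\sum_{l<\nu}\Big(\frac1{\sin u_l}+\frac1{\cos u_l}\Big),\qquad S_\nu(\phi)=\frac{\sin\pi\phi}{2\nu}\sum_{l<\nu}(\cot u_l+\tan u_l).$$
Their difference is $\frac{\sin\pi\phi}{2\nu}\sum_l\psi(u_l)$, where $\psi(u)=\tan\frac u2+\tan(\frac\pi4-\frac u2)$ is convex on $[0,\pi/2]$.

For $\nu\ge2$, pair $u_l$ with $u_l+\pi/4$ for $l<\nu/2$. By convexity, each pair contributes at most $\psi(0)+\psi(\pi/4)=2\sqrt2-1$. Hence
$$S_{2\nu}(\phi)-S_\nu(\phi)\le\tfrac14(2\sqrt2-1)\,|\sin\pi\phi|.$$
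Since $|\sin\pi\phi|+|\cos\pi\phi|\le\sqrt2$, we get $F_{g+1}-F_g\le(4-\sqrt2)/4<0.65$ for $g\ge2$. This proves (13).

An initial part of a run, made of $g'<g$ unknown positions, has $F\le F_{g'+1}\le b(g)$. This is because its sum consists of the terms with even $l$ in the sum for $F_{g'+1}$.

### A.2 Random known positions

Run lengths are independent, with $\Pr[g=i]=\delta(1-\delta)^{i-1}$. At $\delta=1/5$, the terms $i\le8$ contribute less than $1.434$ to $\mathbb E\log b(g)$. Given $g\ge9$, the mean of $b(g)$ is $9.8$. By concavity, the remaining terms contribute at most $0.8^8\log9.8<0.553$. So $\mathbb E\log b(g)<1.987$, and by continuity
$$\delta\,\mathbb E\log b(g)<2/5\qquad\text{for }\delta\text{ near }1/5.$$

For a random set $\Gamma\subseteq\mathbb N$ of density $\delta$, submultiplicativity and the strong law of large numbers now give
$$\sup_s\big(\log F(\Gamma\cap[0,s),s)-2s/5\big)<\infty\quad\text{almost surely.}$$

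For $\xi\in\mathbb Z/2^\tau$, put $f_r(\xi)=\prod_{i<\tau,\,i\notin\Omega_r}|\cos\pi2^{i-\tau}\xi|$. Let $G_s$ be the subgroup of order $2^s$. The sum of $f_r$ over any coset of $G_s$ is at most $F(\Omega_r\cap[0,s),s)$, as one sees by dropping the factors with $i\ge s$.

Fix $\varepsilon>0$. With probability tending to 1 as $\tau\to\infty$, we therefore have, for all $r$, all $s\le\tau$ and all $\xi_0$,
$$|\Omega_r|\ge(\delta-\varepsilon)\tau,\qquad\sum_{\xi\in\xi_0+G_s}f_r(\xi)\le2^{2s/5+\varepsilon\tau}.\tag{14}$$

### A.3 Averaging over the multipliers

The indicator of the residues with zero digits on $\Omega_r$ has Fourier coefficients of modulus $2^{-|\Omega_r|}f_r(\xi)$. Expand the five indicators and sum over $a,b$. The shifts affect only phases, so
$$\Lambda_\tau\le2^{2\tau-\sum_r|\Omega_r|}\sum_{\xi_3,\xi_4,\xi_5}f_1(\kappa_3\xi_3+\kappa_5\xi_5)\,f_2(\kappa_4\xi_4+\kappa_5\xi_5)\,f_3(\xi_3)f_4(\xi_4)f_5(\xi_5).$$

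Assume (14) and let $\kappa$ be uniform. If $\xi_r$ has additive order $2^{s_r}$, then the products $\kappa_r\xi_r$ are independent and uniform on the groups $G_{s_r}$. Sort $s_3,s_4,s_5$ as $s\le s'\le s''$. Hold fixed the product whose group is smallest, and average over the other two.

- If $\kappa_5\xi_5$ is fixed, then $f_1$ and $f_2$ are averaged independently.
- If $\kappa_3\xi_3$ is fixed, average $f_2$ over $\kappa_4$ first, and then $f_1$ over $\kappa_5$.
- If $\kappa_4\xi_4$ is fixed, proceed symmetrically.

In each case (14) gives $\mathbb E_\kappa f_1f_2\le2^{-3(s'+s'')/5+2\varepsilon\tau}$.

The sum of $f_3f_4f_5$ over frequencies of the given orders is at most $2^{2(s+s'+s'')/5+3\varepsilon\tau}$. The two exponents add up to $(2s-s'-s'')/5+5\varepsilon\tau\le5\varepsilon\tau$. Summing over the orders gives
$$\mathbb E_\kappa\Lambda_\tau\le(\tau+1)^3\,2^{(2-5\delta+10\varepsilon)\tau}.$$

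Choose $\varepsilon$ with $2-5\delta+10\varepsilon<1-3\eta$. By Markov's inequality, $\log\Lambda_\tau\le(1-3\eta)\tau$ with probability tending to 1 over $(\kappa,\Omega)$. We always have $\log\Lambda_\tau\le2\tau$. Hence $\mathbb E_\Omega\log\Lambda_\tau\le(1-2\eta)\tau$ for a fraction of triples $\kappa$ tending to 1. ∎
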